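\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf Exact Asymptotics for Non-crossing Kernel Quantile Regression of Degree at Least Three on the Sphere and the Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile curves are often fitted jointly so that they do not cross. However, the classical limit theory finds no first-order effect of doing so. In this paper, we determine the effect exactly for polynomial and radial basis kernels in high dimension, tuned so that the fit has degree $k\ge3$. We assume covariates uniform on the sphere or the binary cube in $\R^p$, a fixed set of levels, a correct model with negligible penalty bias, regular densities and gaps, and $n/\log n\gg p^k$. When crossing is forbidden on the whole domain, the errors of the joint fit are, to first order, fixed weighted averages of the errors of the separate fits. The weights solve a small convex program involving the ground-state energy of the $k$-spin glass. This gives the exact asymptotic risk and a sharp critical sample size of order $p^{k+1}$. A penalty at the design points alone has no first-order effect. The core of the proof is a geometric theorem: for $k\ge3$, the best approximation of a random polynomial under a uniform lower bound is asymptotically a multiple of that polynomial. The same argument gives the exact asymptotic volume radius of the nonnegative forms of each even degree $k\ge6$.
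\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) describes a conditional distribution through several of its quantile functions. Kernel quantile regression (KQR; Takeuchi et al., 2006) estimates each function in a reproducing kernel Hilbert space. Curves estimated separately need not be ordered. They can be sorted afterwards (Chernozhukov et al., 2010) or fitted jointly under order constraints (Takeuchi et al., 2006; Bondell et al., 2010; Liu and Wu, 2011). Tang, Gu and Wang (2024) replace the constraints by a soft penalty at the design points. They give a fast algorithm for the resulting non-crossing estimator (NCKQR) and leave its statistical theory open.

Despite the wide use of such methods, little is known about what they do to the estimation error. Bondell et al.\ (2010) prove that, in fixed dimension, their constrained linear estimator is asymptotically equivalent to the unconstrained one. Yet their simulations show clear gains. Szendrei et al.\ (2024) offer an explanation for linear models on a box, where non-crossing is an $\ell_1$ bound on differences of slopes and hence a fused lasso. Sign constraints on coefficients regularize in a similar way (Slawski and Hein, 2013). No such description is available for a nonlinear kernel. The difference of two fitted curves must then lie in a cone of nonnegative polynomials or more general functions. Membership in this cone is hard to decide, and, to our knowledge, even its volume radius was known only up to constant factors (Blekherman, 2006).

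The first main contribution of this work is a sharp description of this cone in high dimension. Let $\zeta$ be a random polynomial of fixed degree $k\ge3$ on the sphere or the binary cube. We show that, asymptotically, no polynomial of the same degree and comparable norm can have a given inner product with $\zeta$ and a smaller maximum than the corresponding multiple of $\zeta$. This holds even if the polynomial is chosen after $\zeta$ is seen. Random noise is therefore projected onto the constraint set as it would be onto a Euclidean ball. The radius of the ball is determined by the ground-state energy $E_k$ of the pure $k$-spin glass.

Our second contribution is the exact first-order behavior of NCKQR. We take uniform covariates on these domains, a fixed set of levels, and a correctly specified and possibly heteroscedastic model satisfying the conditions of Section~\ref{sec:method}. Let $d\sim p^k/k!$ be the number of features of degree $k\ge3$, with $d\log n=o(n)$. If crossing is forbidden everywhere, NCKQR averages the errors of the separate fits across levels. The amount of averaging is governed by $E_k(pd/n)^{1/2}$. There is none below an explicit threshold, and the errors are fully pooled when this number diverges. If crossing is penalized only at the design points, or repaired by sorting, nothing changes to first order.

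For example, consider unpenalized cubic fits of the $0.1$ and $0.9$ quantiles on the sphere, with standard normal errors. A separate fit has squared error asymptotic to $2.92\,d/n$. Under the non-crossing constraint the constant becomes $1.62+1.30\min(1,n/n_c)$, where $n_c\approx2.17\,pd$.

Section~\ref{sec:cone} presents the geometric results, and Section~\ref{sec:nckqr} applies them to NCKQR. Section~\ref{sec:num} works out the example, and Section~\ref{sec:disc} discusses limitations. The proofs are in the supplementary material that follows the references.

\section{The Cone of Nonnegative Functions}\label{sec:cone}

We describe the kernels in Section~\ref{sec:kernels}, state the geometric theorem in Section~\ref{sec:round}, and draw two consequences in Section~\ref{sec:cons}.

\subsection{Kernels in high dimension}\label{sec:kernels}

Let $\cX$ be the cube $\{-1,1\}^p$ or the sphere $\{x\in\R^p:|x|^2=p\}$, and let $P$ be the uniform distribution on $\cX$. Throughout, $p\to\infty$ and $k\ge3$ is fixed. We write $Ph=\int h\,dP$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L_2(P)$. Let $\cY_\ell$ be the space of polynomials of degree $\ell$ that are orthogonal to all polynomials of lower degree. Put $d=\dim\cY_k$.

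We consider kernels
\[
K(x,x')=\sum_{m\ge0}c_m\,(x^\top x'/p)^m .
\]
As an integral operator, $K$ acts on $\cY_\ell$ as multiplication by some $\mu_\ell\ge0$. Let $\lambda\ge0$ be the ridge parameter. We assume the following, for a constant $C_0$.

\begin{itemize}
\item[(K)] $0\le c_m\le C_0^m/m!$ for all $m$, and $c_m\ge1/C_0$ for $1\le m\le k$. Also $\lambda/\mu_k\to\bar\lambda\in[0,\infty)$, where $\bar\lambda>0$ unless $c_m=0$ for all $m>k$.
\end{itemize}

Condition (K) covers the polynomial kernel $(1+x^\top x'/p)^k$, including $\lambda=0$. It also covers the radial basis kernel $\exp\{-|x-x'|^2/(2\sigma^2)\}$ with $\sigma^2\asymp p$ and $\lambda\asymp p^{-k}$. With this tuning, the fit is essentially a polynomial of degree $k$; compare Ghorbani et al.\ (2021).

Let $\cF=\{b+f:b\in\R,\ f\in\mathcal H_K\}$. For $h\in\cF$ with components $h_\ell\in\cY_\ell$, define
\[
J(h)=\min_{h=b+f}\|f\|^2_{\mathcal H_K}=\sum_{\ell\ge1:\,\mu_\ell>0}\frac{\|h_\ell\|^2}{\mu_\ell},
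\qquad \|h\|_\lambda^2=\|h\|^2+\lambda J(h).
\]
We write $J(g,h)$ for the associated bilinear form. For the polynomial kernel with $\lambda=0$, $\cF$ is the space of polynomials of degree at most $k$, and $\|\cdot\|_\lambda=\|\cdot\|$.

\subsection{A uniform lower bound on the maximum}\label{sec:round}

Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of $\cY_k$, and define the random polynomial
\[
\zeta=d^{-1/2}\sum_{\alpha=1}^d z_\alpha\varphi_\alpha,\qquad z\sim N(0,I_d).
\]
The ground-state energy of the pure $k$-spin glass on $\cX$ is
\begin{equation}\label{eq:Ek}
E_k=\lim_{p\to\infty}p^{-(k+1)/2}\,\E\max_{x\in\cX}\sum_{i_1,\dots,i_k}g_{i_1\dots i_k}x_{i_1}\cdots x_{i_k},
\end{equation}
where the coefficients are independent standard normal variables. This limit exists, is positive, and is given by a Parisi formula. See Panchenko (2014) and Auffinger and Chen (2017) for the cube, and Auffinger et al.\ (2013) and Chen and Sen (2017) for the sphere, where $E_3\approx1.657$. The proofs use only its existence and positivity.

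The maximum of $\zeta$ is $\{E_k+o_P(1)\}\sqrt p$. The following theorem shows that every function of moderate norm inherits this maximum in proportion to its inner product with $\zeta$.

\begin{theorem}\label{thm:round}
Suppose that $k\ge3$ and (K) holds. Let $B=B_p\subseteq\cX$ be nonrandom sets with $\liminf P(B)>0$. For every $\epsilon>0$, with probability tending to one,
\[
\sup_{x\in B}g(x)\ \ge\ \sqrt p\,\bigl\{E_k\ip{g}{\zeta}-\epsilon\|g\|_\lambda\bigr\}
\qquad\text{simultaneously for all }g\in\cF .
\]
\end{theorem}

The choice $g=\zeta$ shows that $E_k$ is the best constant. The statement fails for $k=2$. On the sphere, write $\zeta=x^\top Ax$, let $A_-\succeq0$ be the negative part of $A$, and take $g=\operatorname{tr}A_--x^\top A_-x$. By the semicircle law, $\ip g\zeta\to1/2$, whereas $\max g/\max\zeta\to2/(3\pi)$.

The proof constructs a probability measure under which every $g$ has mean close to $E_k\sqrt p\ip g\zeta$. We take a low-temperature Gibbs measure and average it over a small resampling of $z$. The averaging removes the high-order terms of its Hermite expansion. The terms of intermediate order are cumulants, and sign symmetry makes them negligible when $k\ge3$. Only the linear term remains.

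Hermite expansions combined with symmetry have been used to prove disorder chaos (Eldan, 2020; Chatterjee, 2023), and Schramm and Wein (2022) use cumulants to control low-degree terms. The special role of $k\ge3$ at high temperature appears in Bovier et al.\ (2002). The new step here is to identify the mean feature vector of the averaged measure, in norm, at every temperature.

\subsection{Projections and volume}\label{sec:cons}

\begin{corollary}\label{cor:geom}
(a) Let $k\ge3$ and $c>0$ be fixed. Let $\hat g$ minimize $\|g-\zeta\|$ over polynomials of degree at most $k$ with $g\ge-c\sqrt p$ on $\cX$. Then
\[
\|\hat g-\min(1,c/E_k)\,\zeta\|\to0\quad\text{in probability.}
\]
(b) Let $\cX$ be the sphere and let $k\ge6$ be even. In the space $\cY_2\oplus\cY_4\oplus\dots\oplus\cY_k$ of forms of degree $k$ with mean zero, whose dimension we denote by $d'$, let $\mathcal K=\{g:1+g\ge0\text{ on }\cX\}$. Then
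\[
\left(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\{g:\|g\|\le1\}}\right)^{1/d'}=\frac{1+o(1)}{E_k\sqrt p}.
\]
\end{corollary}

Blekherman (2006) proved that the quantity in (b) is of order $p^{-1/2}$. Part (b) determines the constant.

\section{Non-crossing Kernel Quantile Regression}\label{sec:nckqr}

\subsection{Methodology}\label{sec:method}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$ with $X\sim P$. The dimension and the distribution may vary with $n$. Fix levels $0<\tau_1<\dots<\tau_T<1$, with $T\ge2$, and weights $w_t>0$ that sum to one. Let $\rho_\tau(e)=e\{\tau-I(e<0)\}$. For a set $\cC\subseteq\cX$, the NCKQR estimator $(\hat q_1,\dots,\hat q_T)$ minimizes
\begin{equation}\label{eq:nckqr}
\sum_{t=1}^Tw_t\Bigl[\frac1n\sum_{i=1}^n\rho_{\tau_t}\{Y_i-g_t(X_i)\}+\frac\lambda2J(g_t)\Bigr]
+\lambda_1\sum_{t=1}^{T-1}\sum_{x\in\cC}V\{g_t(x)-g_{t+1}(x)\}
\end{equation}
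over $\cF^T$. Here $V\ge0$ is convex, $V(s)\ge s$, and $V(s)=0$ for $s\le-\eta$, where $0\le\eta=\eta_n\to0$. A sum over an infinite set is the supremum of its finite subsums, and $0\cdot\infty=0$.

The estimator of Tang et al.\ (2024) has equal weights, a smoothed ReLU for $V$, and $\cC=\{X_1,\dots,X_n\}$. The hard constraint corresponds to $V(s)=\max(s,0)$ and $\lambda_1=\infty$. We write $\tilde q_t$ for the separate fits, obtained with $\lambda_1=0$.

Let $q_t(x)$ be the conditional $\tau_t$th quantile, and let $\pi_t(x)$ be the conditional density at $q_t(x)$. Put $r=(d/n)^{1/2}$. We use three conditions.

\begin{itemize}
\item[(A1)] For every $x$, the conditional density of $Y$ is bounded by $C_0$ and is $C_0$-Lipschitz. Moreover $P(1/\pi_t)\le C_0$ and $P\pi_t\to f_t$.
\item[(A2)] $d\log n=o(n)$, $q_t\in\cF$, and $\sup_{\|h\|_\lambda\le1}\lambda|J(q_t,h)|=o(r)$.
\item[(A3)] There are constants $\Delta_t>0$ such that $\inf_x(q_{t+1}-q_t)(x)\ge\Delta_t-o(1)$ and, for every $\epsilon>0$, $\liminf P(q_{t+1}-q_t\le\Delta_t+\epsilon)>0$.
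\end{itemize}

The last part of (A2) says that the penalty bias is negligible. It is automatic for $\lambda=0$. For $\lambda\asymp p^{-k}$, it holds if the $q_t$ are polynomials of degree below $k$ with bounded norm and $n=o(p^{k+2})$. Condition (A3) says that the narrowest gap is nearly attained on a set whose probability does not vanish.

For example, take the polynomial kernel with $\lambda=0$, any polynomial $m$ of degree at most $k$, and an independent standard normal $\varepsilon$. All three conditions hold for $Y=m(X)+\varepsilon$ when $d\log n=o(n)$. They then also hold for the heteroscedastic model $Y=m(X)+\{1+(\mathbf 1^\top X)^2/p\}\varepsilon$.

\subsection{Exact first-order behavior}

Let $\Gamma_{st}=\min(\tau_s,\tau_t)-\tau_s\tau_t$, and let $\gamma_t\in\R^T$ be the $t$th column of $\Gamma^{1/2}$. Put $D_t=f_t+\bar\lambda$ and $u_t=\gamma_t/D_t$. For $\kappa\in[0,\infty]$, let $v_1,\dots,v_T\in\R^T$ be the unique solution of
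\begin{equation}\label{eq:program}
\min\ \frac12\sum_{t=1}^Tw_tD_t|v_t-u_t|^2
\quad\text{subject to}\quad|v_{t+1}-v_t|\le\Delta_t/\kappa,\quad t<T .
\end{equation}
The $u_t$ are linearly independent, so $v_t=\sum_s\Lambda_{ts}u_s$ defines a matrix $\Lambda$. Define also
\[
\kappa_c=\min_{t<T}\frac{\Delta_t}{|u_{t+1}-u_t|},\qquad
\mathcal E(g)=\sum_tw_t\,\E\bigl[\rho_{\tau_t}\{Y-g_t(X)\}-\rho_{\tau_t}\{Y-q_t(X)\}\bigr],
\]
where the expectation in the excess risk $\mathcal E$ is over a new observation. In the results below, minimizers exist with probability tending to one, and the conclusions hold for every choice of minimizers.

\begin{theorem}\label{thm:main}
Suppose that $k\ge3$ and that (K) and (A1)--(A3) hold. Let $\cC=\cX$ and $\lambda_1/r^2\to\infty$, and suppose that
\[
\kappa_n=E_k\,(pd/n)^{1/2}\to\kappa\in[0,\infty].
\]
Then, for every $t$,
\[
\Bigl\|\hat q_t-q_t-\sum_{s=1}^T\Lambda_{ts}(\tilde q_s-q_s)\Bigr\|=o_P(r).
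\]
Moreover, in probability,
\[
\frac nd\|\hat q_t-q_t\|^2\to|v_t|^2,\qquad
\frac nd\|\hat q_t-\tilde q_t\|^2\to|v_t-u_t|^2,\qquad
\frac{2n}d\,\mathcal E(\hat q)\to\cR(\kappa):=\sum_tw_tf_t|v_t|^2 .
\]
In particular, $\|\hat q_t-\tilde q_t\|=o_P(r)$ for all $t$ if and only if $\kappa\le\kappa_c$.
\end{theorem}

Heteroscedasticity enters only through the mean densities $f_t$ and the narrowest gaps $\Delta_t$. One region in which two quantiles are close thus limits the error of their difference over the whole domain. The next result shows that the effect comes from points outside the sample.

\begin{proposition}\label{prop:design}
Suppose that $k\ge3$ and that (K), (A1) and (A2) hold. Then $(n/d)\|\tilde q_t-q_t\|^2\to|u_t|^2$ and $(2n/d)\mathcal E(\tilde q)\to\cR(0)$ in probability. If $\cC$ depends only on the covariates and has at most $\exp\{o(n/d)\}$ points, then $\|\hat q_t-\tilde q_t\|=o_P(r)$ for every choice of $\lambda_1\in[0,\infty]$. This includes $\cC=\{X_1,\dots,X_n\}$. Sorting the values $\tilde q_1(x),\dots,\tilde q_T(x)$ also changes each curve by $o_P(r)$ in $L_2(P)$.
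\end{proposition}

When the ridge term is negligible, any first-order effect lowers the excess risk.

\begin{corollary}\label{cor:risk}
In Theorem~\ref{thm:main}, suppose that $\bar\lambda=0$. Then $\cR(\kappa)<\cR(0)$ for all $\kappa>\kappa_c$, and
\[
\frac{\cR(\infty)}{\cR(0)}\le\frac{w^\top\Gamma w}{\bigl(\sum_tw_t\Gamma_{tt}^{1/2}\bigr)^2}.
\]
\end{corollary}

This bound does not depend on the distribution of the response. It is about $0.55$ for equal weights at the levels $0.1,0.3,0.5,0.7,0.9$. At $\kappa=\infty$, every $|v_t|^2$ equals $w^\top\Gamma w/(\sum_tw_tf_t)^2$. This is the variance constant of composite quantile regression (Zou and Yuan, 2008), obtained here without assuming parallel curves.

\subsection{Computation}

For $0<\kappa<\infty$, the Karush--Kuhn--Tucker conditions of \eqref{eq:program} are
\begin{equation}\label{eq:kkt}
w_t(D_tv_t-\gamma_t)=N_t-N_{t-1},\qquad N_t=\nu_t(v_{t+1}-v_t),\qquad N_0=N_T=0,
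\end{equation}
where $\nu_t\ge0$, and $\nu_t=0$ unless the $t$th constraint is tight. Let $W=\operatorname{diag}(w_tD_t)$, and let $L_\nu$ be the Laplacian of the path $1,\dots,T$ with edge weights $\nu_t$. Then
\[
\Lambda=(W+L_\nu)^{-1}W .
\]
Since $W+L_\nu$ is a nonsingular M-matrix and $L_\nu\mathbf 1=0$, the rows of $\Lambda$ are probability vectors. The same is true at $\kappa=0$, where $\Lambda=I$, and at $\kappa=\infty$, where $\Lambda_{ts}\propto w_sD_s$.

Suppose that the true gaps have degree below $k$, so that all $q_t$ have the same component in $\cY_k$. By Theorem~\ref{thm:main}, $\hat q$ is then obtained up to $o_P(r)$ by applying $\Lambda$ to the $\cY_k$ components of the separate fits and keeping their other components. Given $f_t$ and $\Delta_t$, this takes $T$ single-level fits and the program \eqref{eq:program}. It approximates the constrained estimator but does not certify that the resulting curves are ordered.

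\section{A Numerical Example}\label{sec:num}

For $T=2$, program \eqref{eq:program} keeps the weighted mean of $u_1$ and $u_2$ and multiplies their difference by $\min(1,\kappa_c/\kappa)$. Take standard normal errors independent of $X$, the levels $0.1$ and $0.9$, equal weights, and $\lambda=0$. Then $f_t\approx0.1755$, $\Delta_1\approx2.563$ and $\kappa_c\approx1.125$. The critical sample size is $n_c=E_k^2pd/\kappa_c^2$. Table~\ref{tab} lists the resulting limits, which are evaluated from the formulas and are not simulated.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Limit of $n/n_c$ & $\ge1$ & $1/2$ & $1/4$ & $0$\\
\midrule
Each quantile curve & 2.92 & 2.27 & 1.95 & 1.62\\
Width of the interval & 5.19 & 2.60 & 1.30 & 0\\
\bottomrule
\end{tabular}
\caption{Limits of $n/d$ times the squared $L_2$ error of NCKQR with $\cC=\cX$. Separate fits have the values in the first column throughout.}\label{tab}
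\end{table}

For $\kappa_c<\kappa<\infty$, the $L_2$ error of the width is asymptotic to $\Delta_1/(E_k\sqrt p)$. In this range it is set by the geometry of the constraint and does not depend on the sample size.

\section{Discussions}\label{sec:disc}

We have shown that, for fits of degree at least three on the sphere and the cube, forbidding crossing acts as linear shrinkage across levels. Under our conditions, the amount of shrinkage, the risk and the critical sample size are determined exactly.

The restrictions are substantive. The proof of Theorem~\ref{thm:round} relies on the symmetry of the design, and the statement is false in degree two. The number of levels is fixed. For the radial basis kernel we need $\lambda\asymp p^{-k}$ and negligible bias, which excludes a degree-$k$ signal as large as the estimation error. We give no rate for the convergence in Theorem~\ref{thm:main}, and it may be slow. Corollary~\ref{cor:geom}(b) remains open for quartic forms.

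\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Auffinger, A., Ben Arous, G. and \v Cern\'y, J. (2013). Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66.
\item Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. \emph{Ann. Probab.} 45.
\item Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA} 89.
\item Blekherman, G. (2006). There are significantly more nonnegative polynomials than sums of squares. \emph{Israel J. Math.} 153.
\item Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20.
\item Bondell, H., Reich, B. and Wang, H. (2010). Noncrossing quantile regression curve estimation. \emph{Biometrika} 97.
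\item Bovier, A., Kurkova, I. and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.} 30.
\item Carmona, P. and Hu, Y. (2006). Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\item Chatterjee, S. (2023). Spin glass phase at zero temperature in the Edwards--Anderson model. arXiv:2301.04112.
\item Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350.
\item Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78.
\item Eldan, R. (2020). A simple approach to chaos for $p$-spin models. \emph{J. Stat. Phys.} 181.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
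\item Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.
\item Liu, Y. and Wu, Y. (2011). Simultaneous multiple non-crossing quantile regression estimation using kernel constraints. \emph{J. Nonparametr. Stat.} 23.
\item Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15.
\item Panchenko, D. (2014). The Parisi formula for mixed $p$-spin models. \emph{Ann. Probab.} 42.
\item Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.
\item Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. \emph{Electron. J. Stat.} 7.
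\item Szendrei, T., Bhattacharjee, A. and Schaffer, M. (2024). Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.
\item Takeuchi, I., Le, Q., Sears, T. and Smola, A. (2006). Nonparametric quantile estimation. \emph{J. Mach. Learn. Res.} 7.
\item Tang, Q., Gu, Y. and Wang, B. (2024). fastkqr: a fast algorithm for kernel quantile regression. arXiv:2408.05393.
\item Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36.
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Technical Proofs}

Constants $c,C>0$ may depend on $k$, on the constants in the assumptions, and on parameters declared fixed. They do not depend on $n$, $p$ or summation indices.

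\subsection{Preliminaries}

Let $d_\ell=\dim\cY_\ell$, and let $Z_\ell(x,x')$ be the kernel of the projection onto $\cY_\ell$. We use three standard facts.

\begin{itemize}
\item[(H1)] The symmetry group of $\cX$ (signed permutations, or the orthogonal group) is transitive. The nonzero spaces $\cY_\ell$ are absolutely irreducible and pairwise inequivalent. For each of them, $|Z_\ell|\le Z_\ell(x,x)=d_\ell$ and $d_\ell\ge(p/\ell)^\ell$. For fixed $\ell$, $d_\ell\sim p^\ell/\ell!$.
\item[(H2)] A polynomial $h$ of degree at most $\ell$ satisfies $\|h\|_{L_m}\le(m-1)^{\ell/2}\|h\|$ for $m\ge2$ (Bonami, 1970; Beckner, 1992).
\item[(H3)] For $0<\delta\le1/2$ there is a set $\mathcal N$ of at most $(C\ell/\delta)^p$ points such that every such $h$ satisfies $\|h\|_\infty\le(1-\delta)^{-1}\max_{\mathcal N}|h|$. Also $P(h\ge\max h-\delta\|h\|_\infty)\ge\{\delta/(C\ell)\}^p$.
\end{itemize}

Fact (H3) is trivial on the cube. On the sphere it follows from Bernstein's inequality along great circles, by which $h$ is $\ell\|h\|_\infty$-Lipschitz in the angle.

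The kernel $(x^\top x'/p)^m$ is invariant and positive semidefinite with unit diagonal. It therefore equals $\sum_{\ell\le m}b_{m\ell}Z_\ell/d_\ell$, with $b_{m\ell}\ge0$ and $\sum_\ell b_{m\ell}=1$. Applying it to the monomial $x_1\cdots x_m$ gives, for fixed $m$,
\[
b_{mm}=d_m\,m!\,p^{-m}P(x_1^2\cdots x_m^2)\to1 .
\]
After scaling to unit variance, the field in \eqref{eq:Ek} is thus distributed as $b_{kk}^{1/2}\zeta$ plus a Gaussian polynomial of variance $o(1)$. By (H3), a centered Gaussian polynomial of degree at most $k$ and pointwise variance at most $\sigma^2$ has expected supremum norm at most $C\sigma\sqrt p$. Together with Gaussian concentration, this gives
\begin{equation}\label{eq:max}
p^{-1/2}\,\E\max\zeta\to E_k,\qquad p^{-1/2}\|\zeta\|_\infty\to E_k\ \text{ and }\ \|\zeta\|\to1\ \text{ in probability.}
\end{equation}

Next, $\mu_\ell d_\ell=\sum_{m\ge\ell}c_mb_{m\ell}$. By (K), this is at most $C^\ell/\ell!$ for $\ell\ge1$, and $\mu_\ell\asymp p^{-\ell}$ for $1\le\ell\le k$. Put $a_0=1$ and $a_\ell=\mu_\ell/(\mu_\ell+\lambda)$, with $a_\ell=0$ if $\mu_\ell=0$. Then $a_k\to1/(1+\bar\lambda)$, and
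\begin{equation}\label{eq:a}
a_\ell d_\ell\le d\,C^\ell/\ell!,\qquad a_\ell\le d\,(C/p)^\ell\qquad(\ell>k).
\end{equation}
The Hilbert space $(\cF,\|\cdot\|_\lambda)$ has reproducing kernel $K_\lambda=\sum_\ell a_\ell Z_\ell$. Write $\Phi_x=K_\lambda(x,\cdot)$, and let $h_{>k}$ be the part of $h$ of degree above $k$. From \eqref{eq:a} and (H2),
\begin{equation}\label{eq:basic}
\|\Phi_x\|_\lambda^2\le Cd,\quad \|K_\lambda\|^2_{L_2(P\otimes P)}\le Cd,\quad
\|h\|_{L_4}\le C\|h\|_\lambda,\quad\|h_{>k}\|\le Cp^{-1/2}\|h\|_\lambda .
\end{equation}
The third bound uses $\|h\|_{L_4}\le\sum_\ell3^{\ell/2}\|h_\ell\|\le(\sum_\ell3^\ell a_\ell)^{1/2}\|h\|_\lambda$.

\begin{lemma}\label{lem:avg}
If $b=b_p$ is nonrandom and uniformly bounded, then
\[
\sup_{\|g\|_\lambda\le1}\bigl|P(b\zeta g)-(Pb)\ip\zeta g\bigr|=o_P(1).
\]
\end{lemma}

\begin{proof}
We may assume that $Pb=0$. The contribution of $g_{>k}$ is at most $Cp^{-1/2}\|\zeta\|$ by \eqref{eq:basic}. Let $\Pi$ be the projection onto degrees at most $k$, with kernel $Z_{\le k}$. Then
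\[
\E\|\Pi(b\zeta)\|^2=\iint b(x)b(x')\,d^{-1}Z_{\le k}(x,x')Z_k(x,x')\,dP(x)\,dP(x').
\]
The kernel $Z_{\le k}Z_k/d$ is invariant and has degree at most $2k$, so it equals $\sum_{\ell\le2k}\omega_\ell Z_\ell$. By (H2), its squared norm $\sum_\ell\omega_\ell^2d_\ell$ is bounded. Hence $|\omega_\ell|\le Cp^{-1/2}$ for $1\le\ell\le2k$. Since $b$ is orthogonal to $\cY_0$, the display is $O(p^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

The coordinate sign changes are commuting orthogonal involutions of $\cY_k$. We may therefore choose the basis so that
\[
\varphi_\alpha(\sigma_1x_1,\dots,\sigma_px_p)=\sigma^{S_\alpha}\varphi_\alpha(x),\qquad\sigma\in\{-1,1\}^p,
\]
for sets $S_\alpha$ of size at most $k$, where $\sigma^S=\prod_{i\in S}\sigma_i$. On the cube each set occurs at most once. On the sphere a set $S$ occurs at most $p^{(k-|S|)/2}$ times, because this bounds the number of monomials of degree $k$ whose odd exponents lie exactly on $S$. In both cases $\chi(\sigma)=\sum_\alpha\sigma^{S_\alpha}$ satisfies $\E_\sigma\chi^2\le(k+1)p^k\le Cd$ for uniform $\sigma$. By (H2) on the cube,
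\begin{equation}\label{eq:chi}
\E_\sigma\chi^{2j}\le(2j)^{kj}(Cd)^j .
\end{equation}

\medskip\noindent\emph{Step 1: the averaged Gibbs measure.}
Fix $\beta\ge2$ and $0<\vartheta<1$, and put $s=\beta(p/d)^{1/2}$. Let $G_z$ be the probability measure whose density with respect to $P$ is proportional to
\[
\exp(\beta\sqrt p\,\zeta)=\exp\Bigl(s\sum_\alpha z_\alpha\varphi_\alpha\Bigr).
\]
The law of $G_z$ is invariant under the symmetry group, so $\E G_z=P$. Put $e_\beta=p^{-1/2}\E\int\zeta\,dG_z$. The function $\beta\mapsto\log Pe^{\beta\sqrt p\zeta}$ is convex and vanishes at zero. Using this and (H3) with $\delta=1/\beta$, we get
\[
\max\zeta\ge\int\zeta\,dG_z\ge\frac{\log Pe^{\beta\sqrt p\zeta}}{\beta\sqrt p}
\ge\max\zeta-\frac{\|\zeta\|_\infty}\beta-\frac{\sqrt p\log(C\beta)}\beta .
\]
Thus, with $C$ independent of $\beta$,
\begin{equation}\label{eq:ebeta}
|e_\beta-E_k|\le C\beta^{-1}\log(C\beta)+o(1).
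\end{equation}

Let $z'$ be an independent copy of $z$, and define
\[
\bar G_z=\E_{z'}\,G_{\vartheta z+\sqrt{1-\vartheta^2}\,z'},\qquad b=I_B/P(B),\qquad
m(z)=\int b(x)\Phi_x\,dG_z(x)\in\cF .
\]
The function $b$ is uniformly bounded, so $\|m\|_\lambda^2\le Cd$. The map $m$ is smooth with bounded derivatives. Let $m=\sum_{j\ge0}m_j$ be its decomposition into Hermite components of order $j$ in $z$. Mehler's formula and Gaussian integration by parts give
\begin{equation}\label{eq:hermite}
\int b\,\Phi_x\,d\bar G_z=\sum_j\vartheta^jm_j,\qquad
\E\|m_j\|_\lambda^2=\frac1{j!}\sum_{\boldsymbol\alpha\in\{1,\dots,d\}^j}\|\E\,\partial_{\boldsymbol\alpha}m\|_\lambda^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the terms of order at least two.}
For bounded $h$ and $j\ge1$,
\[
\partial_{\boldsymbol\alpha}\int h\,dG_z=s^j\operatorname{cum}_z(h,\varphi_{\alpha_1},\dots,\varphi_{\alpha_j}),
\]
where $\operatorname{cum}_z$ is the joint cumulant under $G_z$. This cumulant is a signed sum of products of moments, indexed by partitions of its $j+1$ arguments. The absolute values of the coefficients sum to at most $(j+1)^{j+1}$. Write each product as an expectation over independent draws from $G_z$, one for each block. After averaging over $z$, every draw has law $P$. H\"older's inequality and (H2) therefore give
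\[
|\E\operatorname{cum}_z(h,\varphi_{\alpha_1},\dots,\varphi_{\alpha_j})|
\le(j+1)^{j+1}\|h\|\prod_{i=1}^j\|\varphi_{\alpha_i}\|_{L_{2j}}\le(2j)^{2kj}\|h\| .
\]
Hence the expected cumulant equals $\ip h{U_{\boldsymbol\alpha}}$ for a function with $\|U_{\boldsymbol\alpha}\|\le(2j)^{2kj}$.

Let $S(\boldsymbol\alpha)$ be the symmetric difference of $S_{\alpha_1},\dots,S_{\alpha_j}$. The expected cumulant is unchanged when one sign change is applied to all its arguments. It follows that the sign change $\sigma$ multiplies $U_{\boldsymbol\alpha}$ by $\sigma^{S(\boldsymbol\alpha)}$. Thus $U_{\boldsymbol\alpha}$ and $U_{\boldsymbol\alpha'}$ are orthogonal unless $S(\boldsymbol\alpha)=S(\boldsymbol\alpha')$. The number of pairs with this equality is exactly $\E_\sigma\chi^{2j}$. By \eqref{eq:chi}, the kernel $W_j(x,x')=\sum_{\boldsymbol\alpha}U_{\boldsymbol\alpha}(x)U_{\boldsymbol\alpha}(x')$ satisfies
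\[
\|W_j\|^2_{L_2(P\otimes P)}=\sum_{\boldsymbol\alpha,\boldsymbol\alpha'}\ip{U_{\boldsymbol\alpha}}{U_{\boldsymbol\alpha'}}^2\le(2j)^{9kj}(Cd)^j .
\]
We have $\E\,\partial_{\boldsymbol\alpha}m=s^j\int bU_{\boldsymbol\alpha}\Phi_x\,dP$ and $s^2\sqrt d\le Cp^{1-k/2}$. So \eqref{eq:hermite}, \eqref{eq:basic} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:mj}
\E\|m_j\|_\lambda^2=\frac{s^{2j}}{j!}\iint b(x)b(x')K_\lambda W_j\,dP\,dP
\le C\sqrt d\,\bigl\{C(2j)^{5k}p^{1-k/2}\bigr\}^j .
\end{equation}
Put $j_*=\lceil\log d/\log(1/\vartheta)\rceil=O(\log p)$. Because $k\ge3$, the expression in braces tends to zero uniformly for $j\le j_*$. For the remaining terms,
\[
\sum_{j>j_*}\vartheta^{2j}\E\|m_j\|_\lambda^2\le d^{-2}\,\E\|m\|_\lambda^2\le C/d .
\]
Consequently $m_*=\sum_{j\ge2}\vartheta^jm_j$ satisfies
\begin{equation}\label{eq:rem}
\E\|m_*\|_\lambda^2\le Cp^{2-k/2}(\log p)^{10k}=o(p).
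\end{equation}

\medskip\noindent\emph{Step 3: the terms of order zero and one.}
Clearly $\ip{m_0}g_\lambda=P(bg)$. For $j=1$, the linear map $\varphi_\alpha\mapsto sU_\alpha$ from $\cY_k$ to $L_2(P)$ commutes with the symmetry group. By (H1) and Schur's lemma, $sU_\alpha=\theta\varphi_\alpha$ for a scalar $\theta$. Integration by parts identifies it:
\[
\theta d=\sum_\alpha\E\,\partial_\alpha\!\int\varphi_\alpha\,dG_z=\sum_\alpha\E\,z_\alpha\!\int\varphi_\alpha\,dG_z=\sqrt{dp}\;e_\beta .
\]
Hence $\ip{m_1}g_\lambda=\theta\sum_\alpha z_\alpha P(b\varphi_\alpha g)=e_\beta\sqrt p\,P(b\zeta g)$. For all $g\in\cF$ we obtain
\begin{equation}\label{eq:key}
\int bg\,d\bar G_z=P(bg)+\vartheta e_\beta\sqrt p\,P(b\zeta g)+\ip{m_*}g_\lambda .
\end{equation}

\medskip\noindent\emph{Step 4: normalization.}
Apply the same expansion to the scalar function $\int b\,dG_z$, which amounts to replacing $K_\lambda$ by the constant kernel $1$. The term of order zero is $1$. The term of order one is $e_\beta\sqrt p\ip b\zeta$, with variance $O(p/d)$. The factor $\sqrt d$ disappears from \eqref{eq:mj}, so the higher terms, multiplied by $\vartheta^j$, have total variance $O\{p^{2-k}(\log p)^{10k}\}$. Therefore $\int b\,d\bar G_z\to1$ in probability.

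Combining this with \eqref{eq:key}, \eqref{eq:rem} and Lemma~\ref{lem:avg}, we get, uniformly in $g\in\cF$,
\[
\sup_Bg\ge\frac{\int bg\,d\bar G_z}{\int b\,d\bar G_z}
=\sqrt p\,\bigl\{\vartheta e_\beta\ip g\zeta+o_P(1)\|g\|_\lambda\bigr\}.
\]
By \eqref{eq:ebeta}, we can fix $\beta$ and $\vartheta$ so that $|\vartheta e_\beta-E_k|\le\epsilon/2$ for all large $p$. Since $|\ip g\zeta|\le\{1+o_P(1)\}\|g\|_\lambda$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:geom}}

Take the polynomial kernel, $\lambda=0$ and $B=\cX$.

(a) Put $\theta=\min(1,c/E_k)$. By \eqref{eq:max}, for each $0<\theta'<\theta$ the polynomial $\theta'\zeta$ is feasible with probability tending to one. Hence $\|\hat g-\zeta\|\le1-\theta+o_P(1)$, which proves the claim if $\theta=1$. Otherwise, Theorem~\ref{thm:round} applied to $-\zeta$ and $-\hat g$ gives $\ip{\hat g}\zeta\le\theta+o_P(1)$. Then
\[
\|\hat g-\theta\zeta\|^2=\|\hat g-\zeta\|^2+2(1-\theta)\ip{\hat g-\zeta}\zeta+(1-\theta)^2\|\zeta\|^2\le o_P(1).
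\]

(b) Let $\xi$ be a standard Gaussian element of the space, divided by $\sqrt{d'}$. Then $\xi=(d/d')^{1/2}\zeta+\zeta'$, where $\zeta'$ has pointwise variance $O(p^{-2})$, and $\E\|\xi\|\to1$. Denote the left side of (b) by $\varrho$. Polar coordinates with Jensen's inequality, and Urysohn's inequality, give respectively
\[
\frac{\E\|\xi\|}{\E\max(-\xi)}\le\varrho\le\frac{\E\sup_{g\in\mathcal K}\ip g\xi}{\E\|\xi\|}.
\]
The lower bound is $\{1+o(1)\}/(E_k\sqrt p)$ by \eqref{eq:max} and (H3).

Each $g\in\mathcal K$ has $P|g|\le2$, so $\|g\|\le C$ by (H2) and H\"older's inequality. Thus $\zeta'$ contributes $O(1/p)$ to the upper bound. Equation \eqref{eq:key} with $b=1$ gives
\[
-1\le\vartheta e_\beta\sqrt p\ip g\zeta+C\|m_*\|\qquad(g\in\mathcal K).
\]
For $k\ge6$, \eqref{eq:rem} shows that $\E\|m_*\|\to0$. By the symmetry of $\zeta$, it follows that $\E\sup_{\mathcal K}\ip g\zeta\le\{1+o(1)\}/(\vartheta e_\beta\sqrt p)$. Let $p\to\infty$, and then $\beta\to\infty$ and $\vartheta\to1$. \qed

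\subsection{Lemmas for the estimator}

Assume (K), (A1) and (A2). Put $e_{ti}=Y_i-q_t(X_i)$ and $\psi_{ti}=\tau_t-I(e_{ti}<0)$. Given $X_i$, the vector $\psi_i=(\psi_{ti})_t$ has mean zero and covariance $\Gamma$. Define $S_t=n^{-1}\sum_i\psi_{ti}\Phi_{X_i}$, so that $\E\|S_t\|_\lambda^2\le Cr^2$, and
\begin{align*}
L_t(h)&=\frac1n\sum_i\bigl[\rho_{\tau_t}\{e_{ti}-h(X_i)\}-\rho_{\tau_t}(e_{ti})\bigr]+\frac\lambda2\{J(q_t+h)-J(q_t)\},\\
Q_t(h)&=\tfrac12P(\pi_th^2)+\tfrac\lambda2J(h)-\ip{S_t}h_\lambda .
\end{align*}
By (A1), $P(\pi_t<\delta)\le C_0\delta$. With \eqref{eq:basic}, this gives $P(\pi_th^2)\ge\delta(\|h\|^2-C\delta^{1/2}\|h\|_\lambda^2)$. Choosing $\delta$ small, we obtain
\begin{equation}\label{eq:strong}
c\|h\|_\lambda^2\le P(\pi_th^2)+\lambda J(h)\le C\|h\|_\lambda^2 .
\end{equation}

Let $P_n$ denote the sample average. We use Rudelson's inequality in its dimension-free form (Oliveira, 2010, Lemma~1). It implies that, for $n$ independent copies of a Hilbert-space vector with squared norm bounded by $o(n/\log n)$ and second-moment operator of norm at most one, the sample second-moment operator is consistent in operator norm. Applied to $\Phi_{X_i}$, this gives
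\begin{equation}\label{eq:rud}
\sup_{\|h\|_\lambda\le1}|P_nh^2-Ph^2|=o_P(1).
\end{equation}

\begin{lemma}\label{lem:quad}
For every fixed $M$, $\sup_{\|h\|_\lambda\le Mr}|L_t(h)-Q_t(h)|=o_P(r^2)$.
\end{lemma}

\begin{proof}
For $e\ne0$, the identity of Knight (1998) reads
\[
\rho_\tau(e-a)-\rho_\tau(e)=-a\{\tau-I(e<0)\}+R(e,a),\qquad R(e,a)=\int_0^a\{I(e\le y)-I(e\le0)\}\,dy .
\]
The remainder is $1$-Lipschitz in $a$, and $0\le R(e,a)\le(|a|-|e|)_+$. Take $e=Y-q_t(X)$. By (A1) and \eqref{eq:basic}, $\E R\{e,h(X)\}=\frac12P(\pi_th^2)+O(r^3)$ on the ball. The term $\lambda J(q_t,h)$ is $o(r^2)$ by (A2). It remains to bound $(P_n-\E)R$. Fix $0<\delta<1$. All suprema below are over the ball.

On the event $|e|\le\delta$, symmetrization and contraction give
\[
\E\sup\bigl|(P_n-\E)\,R\,I(|e|\le\delta)\bigr|\le4Mr\bigl[n^{-1}\E\{I(|e|\le\delta)\|\Phi_X\|_\lambda^2\}\bigr]^{1/2}\le C\delta^{1/2}r^2 .
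\]

On its complement, $0\le R\le(|h|-\delta)_+\le\delta^{-1}\{h^2-\min(h^2,\delta^4)\}$. The mean of the expression in braces is at most $\delta^{-2}P|h|^3=o(r^2)$. By \eqref{eq:rud}, $\sup|(P_n-P)h^2|=o_P(r^2)$. The map $a\mapsto\min(a^2,\delta^4)$ is $2\delta^2$-Lipschitz, so contraction gives $\E\sup|(P_n-P)\min(h^2,\delta^4)|\le C\delta^2r^2$. This part is therefore at most $o_P(r^2)$ plus a nonnegative variable with mean at most $C\delta r^2$. Since $C$ does not depend on $\delta$ and $\delta$ is arbitrary, the lemma follows.
\end{proof}

Let $\operatorname{pen}(h)$ be the crossing penalty in \eqref{eq:nckqr} at $g_t=q_t+h_t$. It is convex, lower semicontinuous and nonnegative. By (A1), $q_{t+1}-q_t\ge(\tau_{t+1}-\tau_t)/C_0$, so $\operatorname{pen}(0)=0$ for large $n$. Write $\hat h_t=\hat q_t-q_t$.

\begin{lemma}\label{lem:loc}
Minimizers exist with probability tending to one, and they satisfy $\|\hat h_t\|_\lambda=O_P(r)$ and $\operatorname{pen}(\hat h)=O_P(r^2)$. If $\|h_t^\circ\|_\lambda=O_P(r)$ and $\operatorname{pen}(h^\circ)=0$ with probability tending to one, then
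\begin{equation}\label{eq:compare}
\sum_tw_tQ_t(\hat h_t)\le\sum_tw_tQ_t(h_t^\circ)+o_P(r^2).
\end{equation}
\end{lemma}

\begin{proof}
On the set $\sum_tw_t\|h_t\|_\lambda^2=M^2r^2$, Lemma~\ref{lem:quad} and \eqref{eq:strong} give
\[
\sum_tw_tL_t(h_t)\ge cM^2r^2-Mr\max_t\|S_t\|_\lambda-o_P(r^2).
\]
For large $M$, this is positive with limiting probability arbitrarily close to one. The convex function $\sum_tw_tL_t+\operatorname{pen}$ vanishes at zero, so it is then positive outside this ball. It attains its minimum inside the ball by weak compactness. Also $\operatorname{pen}(\hat h)\le-\sum_tw_tL_t(\hat h_t)=O_P(r^2)$. Finally, $\sum_tw_tL_t(\hat h_t)\le\sum_tw_tL_t(h_t^\circ)$ when $\operatorname{pen}(h^\circ)=0$, and Lemma~\ref{lem:quad} gives \eqref{eq:compare}.
\end{proof}

For $v\in\R^T$, define
\[
\Xi(v)=\frac1n\sum_i(v^\top\Gamma^{-1/2}\psi_i)\,Z_k(X_i,\cdot)\in\cY_k .
\]
Then $S_t=S_t^-+a_k\Xi(\gamma_t)+S_t^+$, where $S_t^-$ and $S_t^+$ collect the degrees below and above $k$.

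\begin{lemma}\label{lem:noise}
(a) On an enlarged probability space there are independent copies $\zeta_1,\dots,\zeta_T$ of $\zeta$ such that $\|\Xi(v)-r\,v^\top(\zeta_1,\dots,\zeta_T)^\top\|=o_P(r)$ for each fixed $v$. In particular, $\ip{\Xi(u)}{\Xi(v)}=r^2\{u^\top v+o_P(1)\}$.

(b) $\|S_t^-\|_\lambda=o_P(r)$, $\|S_t^+\|=o_P(r)$ and $\|S_t^+\|_\infty=o_P(1)$.

(c) If $\kappa_n\to\kappa<\infty$, then $\|\Xi(v)\|_\infty\le\kappa|v|+o_P(1)$ for each fixed $v$.
\end{lemma}

\begin{proof}
(a) Theorem~1 of Eldan et al.\ (2020) concerns $n$ independent copies of a centered vector in $\R^N$ of norm at most $b$. It states that their sum divided by $\sqrt n$ is within $b\{N(32+2\log_2n)/n\}^{1/2}$, in the quadratic Wasserstein distance, of the centered Gaussian law with the same covariance. Apply it to $\Gamma^{-1/2}\psi_i\otimes\{\varphi_\alpha(X_i)\}_\alpha$, which has identity covariance, $N=Td$ and $b\le C\sqrt d$. The resulting error in $\Xi(v)$ is $O_P(r^2\sqrt{\log n})=o_P(r)$.

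(b) We have $\E\|S_t^-\|_\lambda^2\le Cp^{k-1}/n$, and the second claim follows from \eqref{eq:basic}. For the third, let $\ell>k$ and $m\ge2$. By (H1) and (H2), for every $x$,
\[
\E|Z_\ell(X,x)/d_\ell|^m\le\min(1,m\ell/p)^{\ell m/2}\le(m\ell/p)^{k+m-1}.
\]
This implies Bernstein's moment condition with variance $C(\ell/p)^{k+1}$ and scale $C\ell/p$. The set in (H3) with $\delta=1/2$ has logarithmic size at most $C\ell p$. Bernstein's maximal inequality therefore gives
\[
\E\Bigl\|\frac1n\sum_i\psi_{ti}Z_\ell(X_i,\cdot)/d_\ell\Bigr\|_\infty\le C\Bigl\{\frac{\ell^{(k+2)/2}}{(np^k)^{1/2}}+\frac{\ell^2}n\Bigr\}.
\]
Multiplying by $a_\ell d_\ell$ and summing with \eqref{eq:a} yields $\E\|S_t^+\|_\infty\le C(r+r^2)\to0$.

(c) We compare with the Gaussian field, as in universality proofs for spin glasses (Carmona and Hu, 2006). Let $|v|=1$. Fix $\delta$ and $\beta$, take $\mathcal N$ from (H3) with $\ell=k$, and define
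\[
\Psi(h)=\frac1{\beta p}\log\sum_{x\in\mathcal N}\sum_\pm e^{\pm\beta\sqrt p\,h(x)} .
\]
Then $0\le\Psi(h)-p^{-1/2}\max_{\mathcal N}|h|\le C_\delta/\beta$. Let $\phi$ have three bounded derivatives, and let $\omega_h$ be the probability on $\mathcal N$ proportional to $\cosh(\beta\sqrt p\,h)$. The first three derivatives of $\Psi$ in a direction $g$ are multiples of cumulants of $\pm g$. Hence, for $0\le a\le1$,
\[
\Bigl|\frac{\partial^3}{\partial a^3}\phi\{\Psi(h+ag)\}\Bigr|\le C\sqrt p\int|g|^3\,d\omega_{h+ag}
\le C\sqrt p\;e^{2\beta\sqrt p\|g\|_\infty}\int|g|^3\,d\omega_h .
\]

The function $\Xi(v)/r$ is the sum of the independent terms $g_i=(nd)^{-1/2}(v^\top\Gamma^{-1/2}\psi_i)Z_k(X_i,\cdot)$. Replace them one at a time by independent copies of $\zeta/\sqrt n$, which have the same mean and covariance. Both kinds of term satisfy $\E g(x)^6\le Cn^{-3}$ and $\E e^{4\beta\sqrt p\|g\|_\infty}\le C$. For $g_i$, this follows from (H2) and $\sqrt p\|g_i\|_\infty\le C\kappa_n$. For the Gaussian terms, it follows from Gaussian concentration and $n\ge p^2$. Each term is independent of the sum $h$ of the others. Taylor's formula and the Cauchy--Schwarz inequality thus give
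\[
\bigl|\E\phi\{\Psi(\Xi(v)/r)\}-\E\phi\{\Psi(\zeta)\}\bigr|\le Cn\cdot\sqrt p\,n^{-3/2}\to0 .
\]
Take $\phi$ to be a smooth step and use \eqref{eq:max}. This shows that $\Psi(\Xi(v)/r)\le E_k+C_\delta/\beta+o_P(1)$. Letting $\beta\to\infty$ and then $\delta\to0$ gives $\|\Xi(v)\|_\infty\le r\sqrt p\{E_k+o_P(1)\}$, as required.
\end{proof}

We also need the derivative of $Q_t$ at $h^\circ=\Xi(v)+S_t^+$. In a direction $g\in\cF$, it equals
\[
P\{\pi_t\Xi(v)g\}+\frac\lambda{\mu_k}\ip{\Xi(v)}g-\ip{\Xi(\gamma_t)}g+P\{(\pi_t-1)S_t^+g\}-\ip{S_t^-}g_\lambda .
\]
Apply Lemma~\ref{lem:avg} with $b=\pi_t$, Lemma~\ref{lem:noise}(a,b) and \eqref{eq:strong}. Uniformly in $g$, we obtain
\begin{equation}\label{eq:grad}
Q_t(h^\circ+g)-Q_t(h^\circ)\ge\ip{\Xi(D_tv-\gamma_t)}g+c\|g\|_\lambda^2-o_P(r)\|g\|_\lambda .
\end{equation}
Likewise, suppose that $\|h_t\|_\lambda=O_P(r)$ and $\|h_t-\Xi(v_t)\|=o_P(r)$ for fixed vectors $v_t$. The same two lemmas and Knight's identity give
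\begin{equation}\label{eq:risk}
\|h_t\|^2=r^2\{|v_t|^2+o_P(1)\},\qquad
\mathcal E(q+h)=\frac{r^2}2\Bigl\{\sum_tw_tf_t|v_t|^2+o_P(1)\Bigr\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:design}}

Take $h_t^\circ=\Xi(u_t)+S_t^+$. Given the covariates, $\Xi(u_t)(x)$ is sub-Gaussian with variance parameter at most $Cn^{-1}P_nZ_k(\cdot,x)^2$. By \eqref{eq:rud}, this is at most $Cr^2$ for all $x$, with probability tending to one. Hence $\max_\cC|\Xi(u_t)|=o_P(1)$. Together with Lemma~\ref{lem:noise}(b), this shows that $\operatorname{pen}(h^\circ)=0$ with probability tending to one.

Since $D_tu_t=\gamma_t$, \eqref{eq:compare} and \eqref{eq:grad} give $\|\hat h_t-h_t^\circ\|_\lambda=o_P(r)$. Therefore $\|\hat h_t-\Xi(u_t)\|=o_P(r)$ for every $\lambda_1$. In particular,
\begin{equation}\label{eq:sep}
\|\tilde q_t-q_t-\Xi(u_t)\|=o_P(r).
\end{equation}
With \eqref{eq:risk}, this proves all claims except the one on sorting.

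Put $H=\max_t|\tilde q_t-q_t|$. The true gaps are bounded below, so sorting acts only where $H\ge c$. There it moves each value by at most $2H$. The squared $L_2$ change is thus at most $CPH^3=O_P(r^3)$, by \eqref{eq:basic}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $v_t$ solve \eqref{eq:program}. Put $h_t^\circ=\Xi(v_t)+S_t^+$ and $\delta_t=\hat h_t-h_t^\circ$, so that $\|\delta_t\|_\lambda=O_P(r)$.

\medskip\noindent\emph{Step 1: comparison with $h^\circ$.}
Fix $0<\epsilon<1$, and consider the curves $q_t+(1-\epsilon)\Xi(v_t)+S_t^+$. If $\kappa<\infty$, then (A3) and Lemma~\ref{lem:noise}(b,c) show that their gaps are everywhere at least
\[
\Delta_t-(1-\epsilon)\kappa|v_{t+1}-v_t|-o_P(1)\ge\epsilon\Delta_t-o_P(1).
\]
If $\kappa=\infty$, the $v_t$ are equal and the gaps are at least $\Delta_t-o_P(1)$. In either case the penalty is zero with probability tending to one, so Lemma~\ref{lem:loc} applies. Replacing $1-\epsilon$ by $1$ changes $Q_t$ by $\epsilon\,O_P(r^2)$. As $\epsilon$ is arbitrary, \eqref{eq:compare} holds for $h^\circ$. By \eqref{eq:grad},
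\begin{equation}\label{eq:almost}
c\sum_t\|\delta_t\|_\lambda^2\le-\sum_tw_t\ip{\Xi(D_tv_t-\gamma_t)}{\delta_t}+o_P(r^2).
\end{equation}

\medskip\noindent\emph{Step 2: the linear term.}
If $\kappa=0$, then $v_t=u_t$ and the sum on the right vanishes. Let $\kappa>0$, and put $N_t=\sum_{s\le t}w_s(D_sv_s-\gamma_s)$. Then $N_T=0$ and
\[
N_t^\top(v_{t+1}-v_t)=|N_t|\Delta_t/\kappa .
\]
For finite $\kappa$, both statements follow from \eqref{eq:kkt}. For $\kappa=\infty$, they hold because all $v_t$ equal $\sum_sw_s\gamma_s/\sum_sw_sD_s$. By summation by parts, the right side of \eqref{eq:almost} is
\begin{equation}\label{eq:parts}
\sum_{t<T}\Bigl\{\ip{\Xi(N_t)}{\hat h_{t+1}-\hat h_t}-\ip{\Xi(N_t)}{h_{t+1}^\circ-h_t^\circ}\Bigr\}+o_P(r^2).
\end{equation}
The functions $S_t^+$ are orthogonal to $\cY_k$. By Lemma~\ref{lem:noise}(a), the second inner product therefore equals $r^2|N_t|\Delta_t/\kappa+o_P(r^2)$.

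To bound the first, we may assume that $N_t\ne0$. Put $g=\hat h_{t+1}-\hat h_t$, fix $\epsilon>0$, and let $B=\{x:q_{t+1}(x)-q_t(x)\le\Delta_t+\epsilon\}$. By (A3), $\liminf P(B)>0$. By Lemma~\ref{lem:loc} and the conditions $V(s)\ge s$ and $\lambda_1/r^2\to\infty$, we have $\sup_x(\hat q_t-\hat q_{t+1})(x)\le o_P(1)$. Hence $\sup_B(-g)\le\Delta_t+2\epsilon$ with probability tending to one.

By Lemma~\ref{lem:noise}(a), $\|\Xi(N_t)-r|N_t|\zeta'\|=o_P(r)$ for a copy $\zeta'$ of $\zeta$. Theorem~\ref{thm:round} is uniform over $\cF$, so we may apply it to the field $-\zeta'$ and the data-dependent function $-g$. With probability tending to one, this gives
\[
\ip g{\zeta'}\le\frac{\Delta_t+2\epsilon}{E_k\sqrt p}+\frac\epsilon{E_k}\|g\|_\lambda .
\]
Now $r/(E_k\sqrt p)=r^2/\kappa_n$, $\|g\|_\lambda=O_P(r)$, and $\epsilon$ is arbitrary. Therefore
\[
\ip{\Xi(N_t)}g\le r^2|N_t|\Delta_t/\kappa+o_P(r^2),
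\]
and \eqref{eq:parts} is at most $o_P(r^2)$.

\medskip\noindent\emph{Step 3: conclusion.}
By \eqref{eq:almost}, $\|\delta_t\|_\lambda=o_P(r)$. Lemma~\ref{lem:noise}(b) then gives $\|\hat h_t-\Xi(v_t)\|=o_P(r)$. Since $\Xi(v_t)=\sum_s\Lambda_{ts}\Xi(u_s)$, the first claim follows from \eqref{eq:sep}. The three limits follow from \eqref{eq:risk}, \eqref{eq:sep} and Lemma~\ref{lem:noise}(a). Finally, $v_t=u_t$ for all $t$ exactly when $(u_t)$ is feasible in \eqref{eq:program}, that is, when $\kappa\le\kappa_c$. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

When $\bar\lambda=0$, the solution $v$ is the projection of $u$ onto a closed convex set containing zero, in the norm $|v|_*^2=\sum_tw_tf_t|v_t|^2$. Hence
\[
\cR(0)=|u|_*^2\ge|v|_*^2+|u-v|_*^2=\cR(\kappa)+|u-v|_*^2 ,
\]
and $u\ne v$ for $\kappa>\kappa_c$. Moreover, $\cR(0)=\sum_tw_t\Gamma_{tt}/f_t$ and $\cR(\infty)=w^\top\Gamma w/\sum_tw_tf_t$. The Cauchy--Schwarz inequality gives
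\[
\Bigl(\sum_tw_tf_t\Bigr)\Bigl(\sum_tw_t\Gamma_{tt}/f_t\Bigr)\ge\Bigl(\sum_tw_t\Gamma_{tt}^{1/2}\Bigr)^2,
\]
which is the stated bound. \qed

\end{document}
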